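# Which Treatment Subgroups Can Be Found in Polynomial Time? An Exact Threshold for Latent Supervised Learning under Subexponential Learning with Errors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A treatment may act differently on the two sides of an unknown hyperplane in a space of patient features. We determine how accurately the two subgroups can be found in polynomial time when the feature distribution is arbitrary. Suppose that, on each side of the hyperplane, the conditional law of the outcome lies in a known compact convex set. We define a geometric index $\kappa^*$ of the two sets. For every fixed $\varepsilon>0$, misclassification rate $\kappa^*+\varepsilon$ is attainable in polynomial time. Assuming that learning with errors is subexponentially hard for circuits, rate $\kappa^*-\varepsilon$ is not attainable in the worst case.

We then study the index in a randomized trial with a bounded, unmodelled prognostic term. It vanishes for normal, Poisson and gamma outcomes under every link, and for binary outcomes under the identity and log links. In these cases the treatment effect function can be estimated to any fixed accuracy in polynomial time, even when the two effects are unknown. For binary outcomes under the logit, probit and complementary log-log links the index is positive. In a logistic model it can equal $1/2$, although exhaustive search has error $O(p\log n/n)$ with $p$ features and $n$ patients.

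*Some key words*: Change-plane; Collapsibility; Computational complexity; Generalized linear model; Learning with errors; Odds ratio; Subgroup analysis; Survival analysis.

## 1. INTRODUCTION

A trial that shows a benefit on average leaves open the question of who benefits. Latent supervised learning (Wei & Kosorok, 2013a) seeks a linear rule for this purpose, using the outcome as a substitute for the unobserved subgroup label. Wei & Kosorok (2013b) developed the idea for treatment effects in generalized linear and Cox models. Because the likelihood is hard to maximize over many features, they searched a small set of directions produced by sliced inverse regression. Their consistency theorem assumes the linearity condition of Li (1991) on the features and a correctly specified prognostic term. We ask what a computationally feasible method can achieve without these two assumptions.

Let $X\in\mathbb R^p$ be the features. Write $L(x)=+$ if $\omega^Tx-\gamma\ge0$ and $L(x)=-$ otherwise, where $\omega$ and $\gamma$ are unknown. Let $U$ collect further prognostic factors, and let the treatment $A\sim\text{Bernoulli}(1/2)$ be independent of $(X,U)$. For a link function $g$, the outcome $Y$ satisfies

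$$
g\{E(Y\mid X,U,A)\}=M+\tau_{L(X)}A. \tag{1}
$$

The choice $M=\alpha_{L(X)}+\delta^TU$ gives the model of Wei & Kosorok (2013b) with individual component $(1,A)$. We allow $M$ to be any function of $(X,U)$ with values in a known interval. The factors $U$ need not be recorded, and may depend on $X$ in any way.

Our main result, Theorem 1, covers any pair of compact convex outcome models. Under a standard cryptographic assumption, it identifies the best worst-case error attainable in polynomial time. That error is the largest fraction of patients from one subgroup that can be mixed into the other without violating the other's model, capped at $1/2$. Theorem 2 determines when this fraction is zero for the usual versions of model (1). For binary outcomes the dividing line is collapsibility: risk differences and relative risks have threshold zero, while odds ratios do not. Theorem 3 removes the need to know the effects when the threshold is zero, and Theorem 4 treats censored survival times.

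Statistical work on change-planes includes tests with an unspecified baseline (Fan et al., 2017), a sieve estimator for the Cox model (Wei & Kosorok, 2018), rates in growing dimension (Mukherjee et al., 2021) and limit distributions (Kang et al., 2022). Lee et al. (2021) compute the estimator by mixed integer programming. These papers do not give polynomial-time guarantees for arbitrary features. Gail et al. (1984) showed that the identity and log links are special when covariates are omitted from a trial; see also Greenland et al. (1999) and Xu et al. (2026). Their concern is bias and interpretation. The obstruction found here is computational, and it persists when the subgroup is identifiable and can be estimated at a fast rate.

The closest technical work concerns halfspaces with noisy binary labels. A constant flip probability can be handled in polynomial time (Blum et al., 1998). When the flip probability varies below a bound, a model known as Massart noise, prediction error arbitrarily close to that bound is attainable (Diakonikolas et al., 2019, 2021; Chen et al., 2020). This is optimal for statistical query algorithms (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022), and optimal up to a constant factor under learning with errors (Diakonikolas et al., 2022).

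We borrow from both sides of that literature. Our algorithm adapts the scheme of Diakonikolas et al. (2019, 2021), replacing the noisy label by two statistics obtained from a duality argument. Our lower bound follows the plan of Diakonikolas et al. (2022), with a different construction because we cannot lose a constant factor. The index itself is a version, for sets of distributions, of the maximal mixture proportion used by Scott et al. (2013).

## 2. METHODOLOGY

### 2·1. *Outcome models and the threshold*

Let $O$, with values in a Euclidean space, denote what is observed on a patient apart from $X$. In model (1), $O=(A,Y)$.

*Condition* 1. The sets $\mathcal C_+$ and $\mathcal C_-$ of laws of $O$ are convex, compact in total variation, known, and do not depend on $p$. The law of $O$ given $X=x$ belongs to $\mathcal C_{L(x)}$.

An *instance* is a law of $(X,O)$ satisfying Condition 1 for some $(\omega,\gamma)$. A learner receives independent observations and returns a classifier $\hat L$, which may be nonlinear or randomized. Its *error* is $\mathrm{pr}\{\hat L(X)\ne L(X)\}$, where the probability is over a new patient, the training data and any randomization.

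Features are rational numbers of at most $\ell$ bits, and outcomes are read digit by digit. Running time includes the time needed to evaluate $\hat L$ at a new point.

Define

$$
\kappa_+=\max\{\theta\in[0,1]:(1-\theta)P+\theta Q\in\mathcal C_+\text{ for some }P\in\mathcal C_+,\ Q\in\mathcal C_-\},
$$

and define $\kappa_-$ by exchanging the signs. The maxima exist by compactness. The threshold is

$$
\kappa^*=\min\{\max(\kappa_+,\kappa_-),\,1/2\}. \tag{2}
$$

The two sets are disjoint exactly when $\kappa_+<1$. The requirement $\kappa^*=0$ is much stronger: each set must be a face of the convex hull of their union.

### 2·2. *A sequential classifier*

The method uses two rational-valued statistics $\psi_+(O)$ and $\psi_-(O)$, bounded in absolute value by an integer $B$, and rational numbers $0<\varepsilon\le\lambda\le1/2$. Writing $a_\sigma(x)=E\{\psi_\sigma(O)\mid X=x\}$, we require for $\sigma=\pm$ that

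$$
0\le a_\sigma(x)\le\lambda-\varepsilon\ \text{ if }L(x)=\sigma,\qquad a_\sigma(x)\ge1\ \text{ if }L(x)\ne\sigma. \tag{3}
$$

Thus $\psi_\sigma$ bounds, in conditional mean, the loss from assigning the label $\sigma$. Lemma 1 in Appendix 2 shows that such statistics exist whenever $\lambda-\varepsilon>\max(\kappa_+,\kappa_-)$.

We also use the Forster decomposition of Diakonikolas et al. (2021, Theorem 1.4). Given a list $\mathcal S$ of nonzero rational points in $\mathbb R^d$, it returns in polynomial time a nonzero subspace $V$ and an invertible linear map $F:V\to V$. The subspace contains at least a fraction $\dim(V)/d$ of the points, and

$$
\frac1{|\mathcal S\cap V|}\sum_{z\in\mathcal S\cap V}\frac{(w^TFz)^2}{\|Fz\|_2^2}\ge\frac1{2\dim V}\quad\text{for every unit vector }w\in V. \tag{4}
$$

The result is stated there for sets of integer points. Rescaling each point reduces our case to that one.

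Put $d=p+1$ and $\tilde x=(x,1)$. Let $R_k$ be the region still unlabelled at the start of round $k$, with $R_1=\mathbb R^p$. For $k=1,\dots,K$, perform the following steps, where $N$ is a perfect square.

*Step* 1. Draw $N$ new patients, and apply the decomposition to the vectors $\tilde X_i$ with $X_i\in R_k$. Set $\varphi(x)=F\tilde x/\|F\tilde x\|_1$ if $x\in R_k$ and $\tilde x\in V$, and $\varphi(x)=0$ otherwise. If no patient falls in $R_k$, set $\varphi\equiv0$.

*Step* 2. Draw $N$ further patients. Starting from $w_1=0$, put $\sigma_i=\operatorname{sign}\{w_i^T\varphi(X_i)\}$, with $\operatorname{sign}(0)=+$, and

$$
w_{i+1}=\Pi\left[w_i-\frac{\sigma_i\{\psi_{\sigma_i}(O_i)-\lambda\}\varphi(X_i)}{BN^{1/2}}\right].
$$

Here $\Pi$ is projection onto $[-1,1]^d$. Let $\bar w$ be the average of $w_1,\dots,w_N$.

*Step* 3. Draw $t$ uniformly from $\{1/N,2/N,\dots,1\}$. On $S_k=\{x:|\bar w^T\varphi(x)|\ge t\}$, assign the label $\operatorname{sign}\{\bar w^T\varphi(x)\}$. Set $R_{k+1}=R_k\setminus S_k$.

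Points remaining after round $K$ are labelled $+$.

### 2·3. *Asymptotic results*

The lower bound needs a hardness assumption.

*Condition* 2. Let $s$ be uniform on $\{-1,1\}^m$, let the $v_i$ be uniform on $[0,1)^m$, and let $e_i\sim N(0,m^{-6})$, all independently. For every $\alpha<1$, no family of circuits of size $2^{O(m^\alpha)}$ distinguishes the samples $(v_i,\ s^Tv_i+e_i\bmod1)$ from uniform samples on $[0,1)^{m+1}$ with advantage bounded away from zero for all large $m$.

Diakonikolas et al. (2022, Lemma 2.5) derive the hardness of this problem from the usual subexponential hardness of learning with errors (Regev, 2009). We use the form of the assumption that applies to circuits.

**THEOREM 1 (EXACT THRESHOLD).** *Suppose Condition 1 holds.*

*(i) If $\mathcal C_+$ and $\mathcal C_-$ are disjoint, there is an estimator, not required to be efficient, whose error is $O(p\log n/n)$ uniformly over instances.*

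*(ii) For every $\varepsilon>0$, some algorithm has error at most $\kappa^*+\varepsilon$ on every instance. Its sample size is polynomial in $p$, and its running time is polynomial in $p$ and $\ell$.*

*(iii) Suppose Condition 2 also holds, and let $\varepsilon>0$ and $0<c<1$. No algorithm with running time $\exp\{(\log p)^{2-c}\}$ has error at most $\kappa^*-\varepsilon$ on every instance with $\ell\le p$, for all large $p$.*

The constants in (i) and (ii) depend on the two sets, and those in (ii) also depend on $\varepsilon$. Part (ii) rests on the following result, which does not need Condition 1.

**PROPOSITION 1.** *Under (3), there are $K$ and $N$, polynomial in $p$, $B$ and $1/\varepsilon$, for which Steps 1–3 have error at most $\lambda+2\varepsilon$.*

*Proof.* Fix a round, condition on the earlier rounds, and let $\pi_k=\mathrm{pr}(X\in R_k)$.

We first choose a comparison vector. If the linear form $\tilde x\mapsto\omega^Tx-\gamma$ is nonzero on $V$, it is a positive multiple of $w_*^TF\tilde x$ for a unit vector $w_*\in V$. If it vanishes on $V$, then $L(x)=+$ whenever $\tilde x\in V$, and we use the last-coordinate form instead. In either case $\operatorname{sign}\{w_*^T\varphi(x)\}=L(x)$ whenever $w_*^T\varphi(x)\ne0$. When $\varphi\equiv0$, take any unit vector.

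Consider the functions

$$
x\mapsto1\{x\in R_k,\ \tilde x\in V\}\,(w^TF\tilde x)^2/\|F\tilde x\|_2^2,
$$

indexed by $V$, $F$ and unit vectors $w$. Each takes values in $[0,1]$ and is an average of the indicators of its level sets. These sets are intersections of $R_k$ with two quadratic inequalities, so they have Vapnik–Chervonenkis dimension $O(d^2)$. The expected uniform deviation between sample and population means is therefore at most $c_1dN^{-1/2}$, for an absolute constant $c_1$.

By (4), the sample mean at $w_*$ is at least $1/(2d)$ times the fraction of patients in $R_k$. Using $\|z\|_1\le d^{1/2}\|z\|_2$ and $|u|\ge u^2$ for $|u|\le1$, and averaging over Step 1, we obtain

$$
E|w_*^T\varphi(X)|\ge\frac{\pi_k}{2d^{3/2}}-c_1(d/N)^{1/2}. \tag{5}
$$

Given Step 1, define

$$
J(w)=E\left[\{a_+(X)-\lambda\}\max\{w^T\varphi(X),0\}+\{a_-(X)-\lambda\}\max\{-w^T\varphi(X),0\}\right].
$$

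By (3), $a_++a_-\ge1\ge2\lambda$, so $J$ is convex. Also $J(w_*)\le-\varepsilon E|w_*^T\varphi(X)|$.

Step 2 is projected stochastic subgradient descent on $J$. Its subgradients have norm at most $2B$, and $\|w_1-w_*\|_2=1$. The standard regret bound (Zinkevich, 2003) and Jensen's inequality give

$$
EJ(\bar w)\le J(w_*)+3BN^{-1/2}. \tag{6}
$$

The probability over $t$ that $x\in S_k$ is within $1/N$ of $|\bar w^T\varphi(x)|$. Moreover, (3) gives $1\{L(x)\ne\sigma\}\le a_\sigma(x)$. Combining these facts with (5) and (6), and removing the conditioning,

$$
\mathrm{pr}\{X\in S_k,\ \hat L(X)\ne L(X)\}-\lambda\,\mathrm{pr}(X\in S_k)\le-\frac{\varepsilon E\pi_k}{2d^{3/2}}+\frac{5B+c_1d^{1/2}}{N^{1/2}}. \tag{7}
$$

Take $K=\lceil2d^2/\varepsilon^2\rceil$, and take $N$ so large that the last term is at most $\varepsilon/K$. Summing (7) over $k$ shows that the error on labelled points is at most $\lambda+\varepsilon$.

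The summed left side is also at least $-1/2$, and $\pi_k$ is nonincreasing. Hence $K\varepsilon E\pi_{K+1}/(2d^{3/2})\le1/2+\varepsilon\le1$, which gives $E\pi_{K+1}\le\varepsilon$. The total error is at most $\lambda+2\varepsilon$. □

All arithmetic in Steps 1–3 is rational. Each map $F$ is computed from the original features, so bit lengths remain polynomial across rounds.

*Proof of Theorem 1.* For (i), strict separation of the two compact convex sets gives a function $f$ with $|f|\le1$ and a constant $c_2>0$ such that $f$ has mean at least $c_2$ on $\mathcal C_+$ and at most $-c_2$ on $\mathcal C_-$. Give each patient a random label in $\{-1,1\}$ with mean $f(O)$. These labels have Massart margin $c_2$ and Bayes classifier $L$. Empirical risk minimization over halfspaces therefore has expected excess risk $O(p\log n/n)$ (Massart & Nédélec, 2006). Excess risk is at least $c_2$ times the probability of disagreeing with $L$, which proves (i).

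For (ii), a coin toss suffices if $\kappa^*=1/2$. Otherwise combine Lemma 1 with Proposition 1, taking $\lambda$ close to $\kappa^*$ and $\varepsilon$ small.

Part (iii) is proved in Appendix 1. □

*Remark* 1. The reduction also limits detection. Under Condition 2, a subgroup $\{L=-\}$ whose prevalence is only required to exceed a fixed number below $\kappa_+$ cannot, in the worst case, be distinguished from an empty subgroup in polynomial time. If its prevalence exceeds a fixed number above $\kappa_+$, the sample mean of $\psi_+$ detects it without using the features at all.

## 3. EXPONENTIAL FAMILY OUTCOMES

We now return to model (1).

*Condition* 3. Given $(X,U,A)$, the outcome follows a known one-parameter exponential family. The link is continuous and strictly monotone. The term $M$ lies in a known interval $[\eta_0,\eta_1]$ with $\eta_0<\eta_1$, and all resulting means lie in the interior of the mean space.

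Let $\mathcal C(\tau)$ be the set of laws of $(A,Y)$ obtained with effect $\tau$ by mixing over $M\in[\eta_0,\eta_1]$. The law for a fixed $M$ is continuous in $(M,\tau)$ in total variation. Hence $\mathcal C(\tau)$ is convex and compact, and varies continuously with $\tau$ in the Hausdorff metric.

Condition 1 holds with $\mathcal C_\pm=\mathcal C(\tau_\pm)$. Conversely, every instance for these sets arises from (1) with a scalar unrecorded factor $U=M$.

**THEOREM 2 (FAMILIES AND LINKS).** *Suppose Condition 3 holds and $\tau_+\ne\tau_-$.*

*(a) For a Bernoulli outcome, $\kappa^*=0$ if and only if, for both $\sigma=\pm$, the function $g^{-1}(\eta+\tau_\sigma)$ is affine in $g^{-1}(\eta)$ on $[\eta_0,\eta_1]$. This holds for the identity and log links. It fails for the logit, probit and complementary log-log links.*

*(b) For a binomial outcome with any fixed number of trials and the logit link, $\kappa^*>0$.*

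*(c) If the support of the family has a finite accumulation point or contains the nonnegative integers, then $\kappa^*=0$ for every link. This includes the normal, gamma and Poisson families.*

*Proof.* Write $G=g^{-1}$.

For (a), identify a law with its pair of risks $(\mu_0,\mu_1)$ in the two arms. Then $\mathcal C_\sigma$ is the convex hull of the curve $\eta\mapsto\{G(\eta),G(\eta+\tau_\sigma)\}$. If this curve is not a line segment, its hull has an interior point $P$. Any sufficiently small contamination of $P$ stays in the hull, so $\kappa_\sigma>0$.

If both curves are segments, they are graphs over the same interval of $\mu_0$, with one strictly above the other. For each segment, the signed vertical distance from it vanishes on that segment and has a strict sign on the other. Hence $\kappa_+=\kappa_-=0$.

For a differentiable link, the affine property says that $G'(\eta+\tau_\sigma)/G'(\eta)$ is constant. This is true for the identity and log links. For the other three links $G'$ is strictly log-concave, so the property fails when $\tau_\sigma\ne0$. At least one of the two effects is nonzero.

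For (b), suppose there are $r$ trials. A mixture law is then in affine correspondence with the vector of means of $\mu_0^j$ and $\mu_1^j$, for $1\le j\le r$. Choose $\sigma$ with $\tau_\sigma\ne0$. In that subgroup

$$
\mu_1=\frac{e^{\tau_\sigma}\mu_0}{1+(e^{\tau_\sigma}-1)\mu_0},
$$

which has a finite pole as a function of $\mu_0$. Comparing orders of poles shows that the functions $1$, $\mu_0^j$ and $\mu_1^j$ are linearly independent. Thus $\mathcal C_\sigma$ has an interior point in $\mathbb R^{2r}$, and $\kappa_\sigma>0$.

For (c), we first note that compactly supported mixing distributions are identifiable. Write the density as $c(y)\exp\{\zeta y-b(\zeta)\}$. If mixing laws $H$ and $H'$ for $\zeta$ give the same mixture, then

$$
y\mapsto\int e^{\zeta y-b(\zeta)}\,d(H-H')(\zeta)
$$

is an entire function that vanishes on the support. If the support has an accumulation point, this function vanishes everywhere, so $H=H'$. If the support contains the nonnegative integers, the same conclusion follows because polynomials in $e^\zeta$ are dense in the continuous functions on a compact interval.

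Now suppose $P'=(1-\theta)P+\theta Q$, with $P,P'\in\mathcal C_+$ and $Q\in\mathcal C_-$. Let $\bar\eta'$, $\bar\eta$ and $\bar\eta_Q$ be the means of $M$ under the corresponding mixing laws. Identifiability in the control arm gives $\bar\eta'=(1-\theta)\bar\eta+\theta\bar\eta_Q$. In the treated arm it gives

$$
\bar\eta'+\tau_+=(1-\theta)(\bar\eta+\tau_+)+\theta(\bar\eta_Q+\tau_-).
$$

Subtracting, $\theta(\tau_+-\tau_-)=0$. Hence $\kappa_+=0$, and $\kappa_-=0$ by symmetry. □

*Remark* 2. Suppose $G$ is twice continuously differentiable with nonvanishing derivative, and the affine property in (a) holds for all effects near zero. Differentiating in $\tau$ shows that $G''/G'$ is constant on $[\eta_0,\eta_1]$. Up to affine changes of the mean and the predictor, the identity and log links are therefore the only such links.

*Remark* 3. The lower bound remains valid if $U$ is recorded but $M$ is an unspecified function of $(X,U)$. In Appendix 1, take $U$ uniform on $\{0,1\}^m$, and draw each value $M(x,u)$ independently from the mixing law at $x$. Unless two patients share a value of $U$, an event of probability $O(n^22^{-m})=o(1)$, the data have the same law as before. A learner that succeeds for every function $M$ would also succeed on this average.

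When the threshold is zero, the effects need not be known.

**THEOREM 3 (UNKNOWN EFFECTS).** *Let $\tau_+$ and $\tau_-$ be unknown, possibly equal, elements of a known compact interval $\mathcal T$. Suppose Condition 3 holds throughout $\mathcal T$, and $\kappa^*=0$ for every pair of distinct effects in $\mathcal T$. For every $\varepsilon>0$, some algorithm with running time polynomial in $p$ and $\ell$ returns a function $\hat\tau$ such that*

$$
E|\hat\tau(X)-\tau_{L(X)}|\le\varepsilon
$$

*for every distribution of $(X,U)$, every hyperplane and every admissible $M$.*

The proof is in Appendix 2. By Theorem 2, the result applies to normal, Poisson and gamma outcomes under any link, and to binary outcomes under the identity or log link.

## 4. EXTENSION TO RIGHT-CENSORED SURVIVAL DATA

Suppose that, given $(X,U,A)$, the survival time $T$ has hazard

$$
h_0(t\mid X,U)\exp\{\tau_{L(X)}A\}
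$$

and is independent of the censoring time $C$. The baseline hazard is unknown and may differ between patients. We observe $A$, $\min(T,C)$ and $1\{T\le C\}$. Although the hazard ratio is not collapsible, this problem is tractable, because among early events it behaves like a relative risk.

*Condition* 4. For a known $c_0$ and all $t\le1/c_0$, we have $1/c_0\le h_0(t\mid X,U)\le c_0$ and $\mathrm{pr}(C\le t\mid X,U,A)\le c_0t$.

**THEOREM 4 (SURVIVAL TIMES).** *Under Condition 4, with known effects $\tau_+\ne\tau_-$, error at most $\varepsilon$ is attainable for every feature distribution in time polynomial in $p$, $\ell$ and $1/\varepsilon$.*

*Proof.* Let $H(t)=\int_0^th_0(u\mid X,U)\,du$, so that $H(t)\ge t/c_0$. Uniformly over patients,

$$
\mathrm{pr}(T<t,\ T\le C\mid X,U,A)=e^{\tau_{L(X)}A}H(t)+O(t^2).
$$

Therefore the statistic $2t^{-1}1\{T<t,\ T\le C\}\{A-e^{\tau_\sigma}(1-A)\}$ has mean

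$$
\{e^{\tau_{L(X)}}-e^{\tau_\sigma}\}H(t)/t+O(t)
$$

given $(X,U)$. Multiply it by $c_0/(e^{\tau_{-\sigma}}-e^{\tau_\sigma})$, round its values to accuracy $t$, and add a suitable constant of order $t$. The result satisfies (3) with $\lambda$ and $\varepsilon$ of order $t$, and $B=O(1/t)$. Apply Proposition 1 with $t$ a small dyadic number. □

Observing the event times matters. If the baseline hazard is $h_0(t)e^M$ and only survival status at a single fixed visit is recorded, the outcome is Bernoulli with the complementary log-log link. The threshold is then positive by Theorem 2(a).

## 5. EXAMPLES

### 5·1. *A logistic trial*

Let the treatment have no effect in one subgroup and log odds ratio $\tau>0$ in the other, so that $\tau_-=0$ and $\tau_+=\tau$. Let $M$ range over $[-\tau/2-R,\,-\tau/2+R]$. In the responsive subgroup, the risk difference at $M=\eta$ is

$$
\Delta(\eta)=\frac{\sinh(\tau/2)}{\cosh(\eta+\tau/2)+\cosh(\tau/2)}.
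$$

Its maximum $\Delta_{\max}$ is at the centre of the interval, and its minimum $\Delta_{\min}>0$ is at both endpoints. The risk difference vanishes on $\mathcal C_-$. Hence the two sets are disjoint and $\kappa_-=0$.

A mixture $(1-\theta)P+\theta Q$ can lie in $\mathcal C_+$ only if $(1-\theta)\Delta_{\max}\ge\Delta_{\min}$. Equality is attained by taking $M=-\tau/2$ for both $P$ and $Q$, since the mixture then lies on the chord joining the endpoints of the curve. Thus

$$
\kappa^*=\min\left\{\frac{\cosh R-1}{\cosh R+\cosh(\tau/2)},\ \frac12\right\}. \tag{8}
$$

Take an odds ratio of 2. With $R=1$, untreated risks range from about 21% to 66%, and $\kappa^*\approx0.21$. With $R=1.8$, they range from about 10% to 81%, and $\kappa^*=1/2$. In the second case, under Condition 2, no polynomial-time method improves on a coin toss by a fixed margin in the worst case. Exhaustive search still has error $O(p\log n/n)$.

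### 5·2. *A crossover trial*

Keep the logit link and a bounded $M$, with any $\tau_+\ne\tau_-$. Suppose each patient provides conditionally independent outcomes $Y_0$ and $Y_1$ under the two treatments, with the same $M$. The matched-pair statistic

$$
Y_1(1-Y_0)-e^{\tau_\sigma}Y_0(1-Y_1)
$$

has mean $\mu_0(1-\mu_1)\{e^{\tau_{L(X)}}-e^{\tau_\sigma}\}$ given $(X,U)$. This is zero in subgroup $\sigma$. In the other subgroup it has constant sign and is bounded away from zero. Hence $\kappa^*=0$.

Observing each patient under both treatments therefore removes the barrier. By Theorem 2(b), no fixed number of repeated observations under a single treatment does so.

## 6. DISCUSSION

Under Conditions 1 and 2, the worst-case limit of efficient latent supervised learning is determined by the outcome model alone. In a trial with binary outcomes and unmodelled prognosis, the scale on which effects are assumed constant decides whether the subgroups can be found efficiently.

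The results have several limitations. The lower bound is conditional on Condition 2. Its hard instances use polynomial features of a specially constructed distribution, so it does not rule out efficient methods under restrictions such as normal features. The classifier is a decision list and does not estimate $\omega$ itself. Its polynomial bounds are large, and Theorems 1(ii) and 3 give no general rate in $\varepsilon$.

One natural case remains unresolved. Suppose the outcome is binary and the prognostic term is known to be linear in a growing number of recorded variables. Our upper bound still applies, but our lower bound does not. We do not know whether that additional structure permits consistent polynomial-time estimation for every feature distribution.

## APPENDIX 1

*Proof of Theorem 1(iii).* We may assume $\kappa_+\ge\kappa_-$ and $\varepsilon\le\kappa^*$. Put $\theta=\kappa^*-\varepsilon/2$, and let $P\in\mathcal C_+$ and $Q\in\mathcal C_-$ attain $\kappa_+$. By convexity,

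$$
(1-u)P+uQ\in\mathcal C_+\qquad(0\le u\le\kappa_+). \tag{A1}
$$

Fix $r\in(0,1)$ with $\theta(1+2r)\le\kappa_+$. For large $m$, set

$$
b=m^{-2},\qquad\xi=r/8,\qquad\Lambda=2(m\log m)^{1/2},\qquad\rho=\frac{\xi}{4\Lambda\log m},
$$

and put $(\xi_1,\rho_1)=\{\xi,(1+r)\rho\}$ and $(\xi_2,\rho_2)=(0,\rho)$.

Call the two cases of Condition 2 *planted* and *uniform*. In the planted case we may condition on $|e_i|\le b/2$ for every sample, since each violation has probability at most $2\exp(-m^2/8)$.

*Step* 1. *Normal samples with a chosen frequency.* Given $a\in[1/2,3/2]$, let $\phi$ be the $N(0,\varsigma^2I_m)$ density, where $\varsigma=a\Lambda m^{-1/2}\ge(\log m)^{1/2}$. Put $\bar\phi(v)=\sum_{j\in\mathbb Z^m}\phi(v+j)$. Poisson summation gives $\bar\phi\le2$.

Accept an input $(v,y)$ with probability $\bar\phi(v)/2$. Then draw $j\in\mathbb Z^m$ with probability $\phi(v+j)/\bar\phi(v)$, and set $W=(v+j)/\varsigma$. The acceptance probability is $1/2$, and given acceptance, $W\sim N(0,I_m)$.

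In the uniform case, $y$ is independent of $W$. In the planted case, $s^Tj$ is an integer, so

$$
y=a\,t(W)+e\bmod1,\qquad t(W)=\Lambda m^{-1/2}s^TW.
$$

*Step* 2. *Two samplers.* Define the 2-Lipschitz function

$$
D(t)=\operatorname{dist}(t-\xi,\mathbb Z)-\rho_1|t|,
$$

and the sets

$$
\mathcal A_1=[1-\rho_1,1+\rho_1],\qquad\mathcal A_2=\{a\in[1-\rho,1+\rho]:|D(j/a)|>7b\text{ for all }j\in\mathbb Z\}.
$$

We claim that $\mathcal A_2$ has length $|\mathcal A_2|=2\rho\{1-o(1)\}$. The constraint with $j=0$ holds because $D(0)=\xi$. Those with $|j|>2/\rho$ hold because then $D(j/a)<-1$.

For any other $j$, the point $t=j/a$ ranges over an interval of length at most 5. On this interval $D$ has a bounded number of linear pieces, each with slope at least $1/2$ in absolute value, and $|da/dt|\le2$. Each such $j$ therefore excludes measure $O(b)$. The total is $O(b/\rho)=o(\rho)$, which proves the claim.

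Sampler $i$, for $i=1,2$, draws $a$ uniformly from $\mathcal A_i$ and performs Step 1 on a new input. It returns $W$ if the input is accepted and $y\in[\xi_i,\xi_i+b/2]$, and otherwise starts again. An attempt succeeds with probability $\{1+o(1)\}b/4$, because a normal variable with standard deviation at least $\Lambda/2$, reduced modulo 1, has density $1+o(1)$ uniformly.

In the uniform case, both samplers return $N(0,I_m)$. In the planted case, sampler $i$ has density $f_i\{t(W)\}$ with respect to $N(0,I_m)$, where

$$
f_i(t)=c_{i,m}\sum_{j\in\mathbb Z}f_{ij}(t),\qquad f_{ij}(t)=\frac1{|\mathcal A_i|}\int_{\mathcal A_i}\chi(at-\xi_i-j)\,da.
$$

Here the constants $c_{i,m}$ tend to 1, and $\chi$ is the density of a uniform variable on $[0,b/2]$ minus $e$. It is supported in $[-b,b]$ and bounded by $2/b$.

A change of variables gives three facts for $t\ne0$. Always $f_{ij}(t)\le(|\mathcal A_i||t|)^{-1}$. Next, $f_{ij}(t)=0$ if $|t-\xi_i-j|>\rho_i|t|+b$. Finally, $f_{1j}(t)=(|\mathcal A_1||t|)^{-1}$ if $|t-\xi-j|\le\rho_1|t|-b$, in which case we call the term *full*.

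*Step* 3. *Comparison of the densities.* For large $m$,

$$
f_1(t)=0\quad\text{if }D(t)>b, \tag{A2}
$$

$$
f_2(t)=0\quad\text{if }|D(t)|\le3b, \tag{A3}
$$

$$
f_2(t)\le(1+2r)f_1(t)\quad\text{if }D(t)<-3b. \tag{A4}
$$

Statement (A2) is immediate from the second fact above. For (A3), if $f_2(t)>0$, then $|t-j/a|\le2b$ for some $j$ and some $a\in\mathcal A_2$. Hence $|D(t)|>7b-4b=3b$.

For (A4), first suppose $\rho|t|<1/4$. At most one term $f_{2j}(t)$ is then nonzero, while $D(t)<-3b$ ensures that at least one term $f_{1j}(t)$ is full. If instead $\rho|t|\ge1/4$, then $r\rho|t|\ge2\xi\ge\xi+2b$. Every $j$ with $f_{2j}(t)>0$ consequently satisfies

$$
|t-\xi-j|\le\rho|t|+b+\xi\le\rho_1|t|-b,
$$

so $f_{1j}(t)$ is full. In both cases, $f_1$ has at least as many full terms as $f_2$ has nonzero terms. Since $|\mathcal A_1|/|\mathcal A_2|\to1+r$, statement (A4) follows.

We also have

$$
\mathrm{pr}\left[D\{t(W)\}>3b\right]\to1\quad\text{under sampler 2}. \tag{A5}
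$$

Indeed, $f_2=O(1/b)$, so $|t(W)|\le\Lambda\log m=\xi/(4\rho)$ except with probability $O[b^{-1}\exp\{-(\log m)^2/2\}]=o(1)$. In this range, $f_2(t)>0$ implies $\operatorname{dist}(t,\mathbb Z)\le\xi/4+b$. Since also $\rho_1|t|\le\xi/2$, we get $D(t)\ge\xi/4-b>3b$.

*Step* 4. *The instance.* For each patient, draw $I\in\{1,2\}$ with $\mathrm{pr}(I=2)=\theta$, and draw $W$ from sampler $I$. Independently of $W$ given $I$, draw $O$ from $P$ if $I=1$ and from $Q$ if $I=2$. Round the coordinates of $W$ to multiples of $2^{-m}$, obtaining $\tilde W$. In the planted case, define $L=-$ exactly when $D\{t(\tilde W)\}>2b$.

The set $\{t:D(t)>2b\}$ lies within $|t|\le1/(2\rho)$ and is a union of $O(1/\rho)$ disjoint open intervals. It is therefore the set on which some polynomial of degree $k=O(1/\rho)$ is negative. Let $X$ list all monomials of degree at most $k$ in $\tilde W$. Then $L$ is determined by a hyperplane in $X$.

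The number of monomials is at most $(m+1)^k$, so we may pad $X$ with zeros to dimension

$$
p=\lceil\exp\{m^{1/2}(\log m)^3\}\rceil.
$$

We also condition on all coordinates of $\tilde W$ being at most $m$ in absolute value. This costs $\exp\{-\Omega(m^2)\}$ in total variation per patient, and ensures $\ell\le p$.

We now check Condition 1. By (A2) and (A3), $D\{t(W)\}$ almost surely avoids $(b,3b]$. Rounding changes it by less than $b/2$. Thus $L=-$ exactly when $D\{t(W)\}>3b$.

On this event $I=2$ by (A2), so $O$ has law $Q\in\mathcal C_-$. On its complement, (A3) and (A4) give

$$
\mathrm{pr}(I=2\mid W)=\frac{\theta f_2}{(1-\theta)f_1+\theta f_2}\le\theta(1+2r)\le\kappa_+.
$$

By (A1), the law of $O$ given $W$ then lies in $\mathcal C_+$. Averaging over a rounding cell preserves these conclusions, because $L$ is constant on the cell and the sets are convex.

For every secret $s$ we have therefore produced independent observations from an instance. By (A2) and (A5), the events $\{L=-\}$ and $\{I=2\}$ differ with probability $o(1)$.

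*Step* 5. *The distinguisher.* Suppose a learner violates Theorem 1(iii). Generate its training sample and one further patient. Predict $I=2$ for that patient exactly when $\hat L(X)=-$, and report "planted" if the prediction is correct.

In the planted case, the prediction is wrong with probability at most $\kappa^*-\varepsilon+o(1)$. In the uniform case, $I$ is independent of $X$ and of the training sample. The prediction is then wrong with probability at least $\min(\theta,1-\theta)=\kappa^*-\varepsilon/2$. The advantage is at least $\varepsilon/2-o(1)$.

The learner's running time is $2^{O(m^\alpha)}$ with $\alpha=1-c/3$, and the same bound covers the construction of its input. Using polynomially many bits in the sampling arithmetic, and capping each rejection loop at polynomially many attempts, changes the law of each patient by at most $2^{-m}$ in total variation. All approximation errors therefore sum to $o(1)$.

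Draws from $P$ and $Q$ can be made in advance, independently of the input. By averaging, the digits that the learner can read may be fixed inside the circuit without reducing the advantage. This contradicts Condition 2. □

For Remark 1, the construction works with any $\theta<\kappa_+$. In the uniform case, $O$ is independent of $X$ and has law $(1-\theta)P+\theta Q\in\mathcal C_+$, so the data form an instance with an empty negative subgroup. In the planted case, that subgroup has prevalence $\theta-o(1)$.

## APPENDIX 2

**LEMMA 1.** *Under Condition 1, let $\kappa_+<\lambda\le1$. There is a rational-valued step function $\psi_+$, determined by finitely many dyadic boxes, such that*

$$
0<E_P\psi_+<\lambda\quad(P\in\mathcal C_+),\qquad E_Q\psi_+>1\quad(Q\in\mathcal C_-).
$$

*The analogous statement holds with the signs exchanged.*

*Proof.* Sets that are compact in total variation are separable, so both sets are dominated by one probability measure $\nu$. Regard them as compact subsets of $L^1(\nu)$.

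By the definition of $\kappa_+$, the compact convex sets $(1-\lambda)\mathcal C_++\lambda\mathcal C_-$ and $\mathcal C_+$ are disjoint. The Hahn–Banach theorem gives a bounded function $f$ with

$$
(1-\lambda)\min_{\mathcal C_+}Ef+\lambda\min_{\mathcal C_-}Ef>\max_{\mathcal C_+}Ef.
$$

Subtract a constant so that $\min_{\mathcal C_+}Ef=0$. The display then shows that $\min_{\mathcal C_-}Ef>0$, and we rescale $f$ so that this minimum equals 1. Now $\max_{\mathcal C_+}Ef<\lambda$. Adding a small positive constant makes all the required inequalities strict.

Finally, approximate $f$ in $\nu$-measure by uniformly bounded step functions of the stated kind. Compact subsets of $L^1(\nu)$ are uniformly integrable, so the means converge uniformly over both sets. □

*Proof of Theorem 3.* The sets $\mathcal C(\tau)$ are pairwise disjoint. By compactness and continuity, there is $\Delta>0$ such that $\mathcal C(\tau)$ and $\mathcal C(\tau')$ are at $L^1$ distance at least $2\Delta$ whenever $|\tau-\tau'|\ge\varepsilon$.

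The union of these sets is compact. Hence there is a finite partition of the outcome space, generated by dyadic boxes, after which the distances are still at least $\Delta$. All distances below refer to these grouped laws. Let $w$ be a concave modulus of continuity for $\tau\mapsto\mathcal C(\tau)$ in the Hausdorff metric, and fix $\varepsilon'\in(0,\varepsilon)$.

We first construct a finite list of polynomial-time procedures, each returning a function with at most two values in $\mathcal T$. On every instance, one of them will return a function $f_*$ with

$$
E|f_*(X)-\tau_{L(X)}|\le\varepsilon'. \tag{A6}
$$

If $|\tau_+-\tau_-|\le\varepsilon'/2$, constant functions on a fine grid suffice. The pairs with $|\tau_+-\tau_-|\ge\varepsilon'/2$ form a compact set. At each such pair, Lemma 1 supplies statistics for an arbitrarily small $\lambda$, and its strict inequalities persist on a neighbourhood of the pair. Proposition 1 then supplies a classifier with arbitrarily small error throughout that neighbourhood. Attach the two effects at the centre of the neighbourhood to the two labels. Small enough neighbourhoods give (A6), and a finite subcover gives the list. Its length does not depend on $p$.

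Run all the procedures. For two resulting functions $f$ and $f'$, define

$$
\Gamma(f,f')=\sum_{S}\mathrm{pr}(X\in S)\operatorname{dist}\left\{\text{law of }O\text{ given }X\in S,\ \mathcal C(f|_S)\right\},
$$

where $S$ ranges over the at most four level sets of $(f,f')$. Distance to a convex set is a convex function. Therefore (A6) and Jensen's inequality give

$$
E\max_{f'}\Gamma(f_*,f')\le w(\varepsilon').
$$

Each $\Gamma(f,f')$ is a Lipschitz function of a fixed number of cell probabilities. A new sample of size independent of $p$, together with fixed polytope approximations to the sets $\mathcal C(\tau)$, thus gives estimates $\hat\Gamma$ with $E\max|\hat\Gamma-\Gamma|\le\varepsilon'$.

Let $\hat\tau$ minimize $\max_{f'}\hat\Gamma(f,f')$ over the list. Then $E\,\Gamma(\hat\tau,f_*)\le w(\varepsilon')+2\varepsilon'$. The triangle inequality on each level set of $(\hat\tau,f_*)$ gives

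$$
\Delta\,\mathrm{pr}\{|\hat\tau(X)-f_*(X)|\ge\varepsilon\}\le E\,\Gamma(\hat\tau,f_*)+E\,\Gamma(f_*,\hat\tau)\le2w(\varepsilon')+2\varepsilon'.
$$

Writing $|\mathcal T|$ for the length of $\mathcal T$, we conclude that

$$
E|\hat\tau(X)-\tau_{L(X)}|\le\varepsilon'+\varepsilon+2|\mathcal T|\{w(\varepsilon')+\varepsilon'\}/\Delta.
$$

Since $\Delta$ does not depend on $\varepsilon'$, the right side is at most $3\varepsilon$ for small $\varepsilon'$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □
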